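# Near-Optimality of Bottom-k Combination Estimators among Fixed-Size Sampling Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cohen and Kaplan estimate aggregates over several sets by applying their combination estimators, SCS and LCS, to coordinated bottom-$k$ sketches. We ask how much a different sampler and a different estimator could gain. We allow any method that samples at most $k$ keys from each set separately, with shared randomness, and gives unbiased adjusted weights only to keys that the samples show to satisfy the predicate. Quality is measured by the sum of per-key variances.*

*For every monotone predicate and all bounds on the set weights, priority sketches with $k+1$ keys are at least as good in the worst case as every such method. For intersections we also compare on each distribution of independent, identically distributed membership patterns. One extra key suffices for uniform weights when the sets are independent, or are two nonnegatively correlated sets. For any distribution that gives positive probability to the empty and full patterns, a number of extra keys independent of $k$ suffices, provided no key is heavy.*

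*Cohen and Kaplan conjectured that one extra key also matches coordinated Poisson samples of expected size $k$. We refute this for both estimators. For the intersection of a fixed number $t\ge2$ of sets, the best fixed-size method needs $\Theta(\sqrt k)$ extra keys to match the Poisson guarantee, and we determine the number to within one.*

## 1. Introduction

We study datasets consisting of sets $A_1,\dots,A_t$ of weighted keys, where each set is summarized without access to the others. For example, $A_j$ may be the addresses seen by a router on day $j$. A query asks for the weight of the addresses that were seen on every day and that satisfy a condition chosen later. Such queries are answered by keeping a sample of each set and assigning *adjusted weights* to the sampled keys. Since the condition is not known in advance, the customary measure of quality is $\Sigma V$, the sum of the variances of the adjusted weights.

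For one set the picture is complete. Szegedy [13] proved that a priority sample [8] with $k+1$ keys has $\Sigma V$ no larger than the best Poisson sample of expected size $k$. That Poisson sample is in turn optimal among all samples of expected size $k$.

For several sets, Cohen and Kaplan [3] introduced the *short* and *long combinations* (SCS and LCS) of coordinated bottom-$k$ sketches. They showed that the resulting estimators dominate the estimator based on a sketch of the union. In their Section 6 they conjectured that Szegedy's comparison with Poisson sampling extends to both combinations.

We show that the conjecture fails, and that the combination estimators are nevertheless nearly optimal among fixed-size methods. With several sets, a hard limit on sample size has a cost that every sampler must pay.

**Our contributions.** The lower bounds apply to *size-$k$ schemes*, defined in Section 2. A scheme may use any sampling rule with shared randomness. Its estimator must be unbiased and may credit a key only when the samples show that the key satisfies the predicate.

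**Two sets and independent sets.** Let the keys draw their membership patterns independently from a common distribution. Suppose that the sets are independent, or that there are two of them and they are nonnegatively correlated. In Section 3 we show that bottom-$k$ sampling exactly maximizes the expected number of keys common to all samples. For uniform weights, the SCS intersection estimator with $k+1$ keys then has expected $\Sigma V$ at most that of every size-$k$ scheme, including schemes designed for the distribution.

**General membership distributions.** In Section 4 we allow any pattern distribution $\mu$ that gives positive probability to the empty and full patterns. Weights are arbitrary, except that no key may exceed a $1/(2k)$ fraction of the largest expected set weight. The variance comparison then holds with $k+c(\mu)$ keys. The constant does not depend on $k$, the weights, or the number of keys.

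**Worst-case bounds.** In Section 5 we treat all weights and all monotone predicates, that is, all expressions built from unions and intersections. Given bounds on the set weights, we determine the optimal worst-case variance per unit of weight to within one key. Priority sketches attain it.

**Poisson samples.** Section 6 shows that for the intersection of $t$ sets with a common weight bound, matching the Poisson guarantee takes $k+(g_t+o(1))\sqrt k$ keys. Here $t$ is fixed and $g_t$ is the expected maximum of $t$ independent standard normal variables. For fixed $k$, the worst-case variance of every scheme grows at least as $t^{1/k}$, while the Poisson guarantee does not depend on $t$. A separate example refutes the conjecture for the LCS.

Section 7 extends the uniform-weight lower bounds to arbitrary bit strings with nonnegative unbiased estimators, in the limit of a large key space. Section 8 covers related work.

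## 2. Preliminaries

The keys form a set $I=[N]$ with weights $w(i)>0$. The *pattern* of key $i$ is $x_i=\{j: i\in A_j\}$. A *monotone predicate* $f$ is a nonempty family of nonempty subsets of $[t]$ that is closed under supersets. Its minimal members are its *minterms*, and it selects the keys $J=\{i:x_i\in f\}$. The intersection has the single minterm $[t]$, and the minterms of the union are the singletons. We write $z_+=\max\{z,0\}$.

**Schemes.** A *size-$k$ sampler* draws a seed $R$ independently of the data and selects
$$S_j=S_j(A_j,R)\subseteq A_j,\qquad |S_j|\le k .$$
The rules may differ between sets. They may depend on the predicate, on all key weights, and on the distribution of the data.

A *size-$k$ scheme* is a size-$k$ sampler together with adjusted weights $a(i)$, $i\in J$, such that
$$\mathrm E_R[a(i)]=w(i),\qquad a(i)=0\ \text{ unless }\ \{j:i\in S_j\}\in f .$$
Subject to these conditions, $a(i)$ may be any function of $R$ and the entire dataset. We put $\Sigma V=\sum_{i\in J}\mathrm{VAR}_R[a(i)]$.

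**Priority sketches.** Key $i$ has rank $r(i)=u_i/w(i)$, where the $u_i$ are independent and uniform in $[0,1]$. Let $r_k(A)$ be the $k$th smallest rank in $A$, or $\infty$ if $|A|<k$. The sketch of $A$ holds its $k$ keys of least rank and the value $r_{k+1}(A)$.

**Combination estimators.** For $i\in J$ let
$$\tau_i=\max_{\text{minterms }y\subseteq x_i}\ \min_{j\in y}\ r_k(A_j\setminus\{i\}).$$
Set $a(i)=\max\{w(i),1/\tau_i\}$ if $r(i)<\tau_i$, and $a(i)=0$ otherwise. This is the rank conditioning construction of [3, 5]. It gives the SCS estimator for the intersection and the LCS estimator for the union.

The sketches determine $a(i)$. A minterm $y\subseteq x_i$ has inner minimum above $r(i)$ exactly when all its sketches contain $i$, and for those sketches $r_k(A_j\setminus\{i\})=r_{k+1}(A_j)$. Since $\tau_i$ is independent of $r(i)$, the estimator is unbiased and
$$\mathrm{VAR}[a(i)]=w(i)\,\mathrm E\big(1/\tau_i-w(i)\big)_+ . \tag{1}$$

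**Szegedy's theorem.** For a single set and $m\ge2$, a priority sample of size $m$ has $\Sigma V$ at most that of the Poisson sample with inclusion probabilities $\min\{1,\tau w(i)\}$ and expected size $m-1$ [13]. Put
$$Q=\sum_{i\in I}w(i)^2,\qquad M=w(I)/\max_i w(i).$$
The Poisson sample of expected size $s\le M$ has $\Sigma V=w(I)^2/s-Q$, and its $\Sigma V$ is nonincreasing in $s$. Hence
$$\sum_{i\in I} w(i)\,\mathrm E\Big(\frac1{r_m(I\setminus\{i\})}-w(i)\Big)_+\le \frac{w(I)^2}{\min\{m-1,M\}}-Q. \tag{2}$$
For $m\ge N$ the left side is zero and the right side is nonnegative, so (2) holds for all $m\ge2$.

**Correlation inequalities.** Harris's inequality [9] states that $\mathrm E[FG]\ge \mathrm E[F]\,\mathrm E[G]$ for nonnegative functions of independent real variables that are both nondecreasing or both nonincreasing.

Witsenhausen's inequality [14] concerns i.i.d. pairs of bits with correlation coefficient $\rho$. If $F$ is a function of the first bits and $G$ of the second bits, then $|\mathrm{COV}[F,G]|\le|\rho|\sqrt{\mathrm{VAR}[F]\,\mathrm{VAR}[G]}$.

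**Overlap.** For random data, the *overlap* of a sampler is $\mathrm{OV}=\mathrm E|S_1\cap\dots\cap S_t|$. All our lower bounds on variance come from upper bounds on overlap.

LEMMA 2.1. *For a scheme for the intersection and any event $\mathcal G$ determined by the data,*
$$\mathrm E[\Sigma V\,1_{\mathcal G}]\ \ge\ \frac{(\mathrm E[w(J)1_{\mathcal G}])^2}{\mathrm{OV}}-\mathrm E\Big[1_{\mathcal G}\sum_{i\in J}w(i)^2\Big].$$

PROOF. By unbiasedness, $\mathrm E[w(J)1_{\mathcal G}]=\mathrm E[1_{\mathcal G}\sum_{i\in\bigcap_j S_j}a(i)]$. By Cauchy–Schwarz, the square of this quantity is at most $\mathrm{OV}\cdot\mathrm E[1_{\mathcal G}\sum_{i\in J}a(i)^2]$. Substitute $\mathrm E_R[a(i)^2]=\mathrm{VAR}_R[a(i)]+w(i)^2$. □

The next lemma accounts for the single extra key. The *size-biased* version $X^*$ of a positive variable $X$ has density $z/\mathrm E[X]$ with respect to the law of $X$.

LEMMA 2.2. *Let $X_1,\dots,X_t$ be independent and positive with finite means, and let $X_1^*,\dots,X_t^*$ be independent size-biased versions. Let $\phi(z)=\min\{c_0,c_1z_1,\dots,c_tz_t\}$, where all $c_j>0$ and $c_0=\infty$ is allowed. Then*
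$$\mathrm E[1/\phi(X^*)]\le1/\mathrm E[\phi(X)].$$

PROOF. Let $\lambda(z)=\prod_j\mathrm E[X_j]/z_j$. Then $\mathrm E[\phi(X)]=\mathrm E[(\phi\lambda)(X^*)]$ and $\mathrm E[\lambda(X^*)]=1$. Both $1/\phi$ and $\phi\lambda$ are nonincreasing in every coordinate. By Harris's inequality,
$$\mathrm E[1/\phi(X^*)]\cdot\mathrm E[(\phi\lambda)(X^*)]\le\mathrm E[\lambda(X^*)]=1.\qquad\square$$

## 3. Two sets and independent sets

In Sections 3 and 4 the predicate is the intersection. The patterns $x_1,\dots,x_N$ are drawn independently from a distribution $\mu$, which describes the expected Venn diagram of the data. Let $p_j=\Pr[j\in x_1]$ and $\mu_*=\Pr[x_1=[t]]$, and assume $\mu_*>0$.

Extend the patterns to an infinite i.i.d. sequence and define
$$C_j(m)=|\{i\le m:j\in x_i\}|,\qquad K_{j,k}=\min\{m:C_j(m)=k\},\qquad \theta_k=\min_jK_{j,k}.$$
The variable $K_{j,k}$ is negative binomial, with mean $k/p_j$ and variance at most $k/p_j^2$.

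LEMMA 3.1. *Size-$k$ priority sketches have overlap $\mu_*\mathrm E\min\{\theta_k,N\}$. If a scheme has overlap at most $\mu_*v$, and $k'\ge2$ satisfies*
$$\mathrm E\Big[\frac1{\min\{\theta_{k'}-1,M\}}\Big]\le\frac1v, \tag{3}$$
*then the expected $\Sigma V$ of the scheme is at least that of the SCS estimator with $k'$ keys.*

PROOF. Ranks are independent of patterns, so the patterns remain i.i.d. when the keys are listed by rank. The $m$th key in this list is in all sketches exactly when its pattern is full and its predecessors include fewer than $k$ keys of each set. This has probability $\mu_*\Pr[\theta_k\ge m]$. Summing over $m\le N$ gives the overlap.

Now condition on $i\in J$ and list the other keys by rank. For sketches of size $k'$ we get $\tau_i=r_\theta(I\setminus\{i\})$, where $\theta$ has the law of $\theta_{k'}$ and is independent of the ranks. We sum (1) over $i$ and apply (2) for each value of $\theta$. This bounds the expected $\Sigma V$ of the SCS by
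$$\mu_*\Big(w(I)^2\,\mathrm E\Big[\frac1{\min\{\theta_{k'}-1,M\}}\Big]-Q\Big).$$
By Lemma 2.1, the expected $\Sigma V$ of the given scheme is at least $\mu_*(w(I)^2/v-Q)$. □

Call $\mu$ a *thinned product* if it arises as follows. A key is *active* with some probability $s$. An active key joins the sets independently, and an inactive key joins none.

Independent sets are the case $s=1$. Every distribution on two sets with $\mu_*\ge p_1p_2$ is also a thinned product: take $s=p_1p_2/\mu_*$ and joining probabilities $\mu_*/p_2$ and $\mu_*/p_1$. For given expected sizes of two sets and of their intersection, this condition holds once the key space is large enough.

THEOREM 3.2. *Let $\mu$ be a thinned product. For all $N$ and $k$:*

*(a) No size-$k$ sampler has larger overlap than size-$k$ priority sketches.*

*(b) With uniform weights, the expected $\Sigma V$ of every size-$k$ scheme is at least that of the SCS estimator with $k+1$ keys.*

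PROOF. Conditioning on the set of active keys, as in [1], reduces both claims to independent sets on a smaller key space. We therefore assume that the sets are independent.

(a) Fix the seed and let $q_j(i)=\Pr[i\in S_j]$. By independence, the overlap is $\sum_i\prod_jq_j(i)$. Define the nonincreasing sequences $q_j^*(i)=p_j\Pr[K_{j,k}\ge i]$. For every set $T$ of $m$ keys,
$$\sum_{i\in T}q_j(i)\le\mathrm E\min\{k,C_j(m)\}=\sum_{i\le m}q_j^*(i). \tag{4}$$

Sorting every $q_j$ into nonincreasing order cannot decrease $\sum_i\prod_jq_j(i)$. Indeed, this sum is the integral over $z\in[0,1]^t$ of $|\bigcap_j\{i:q_j(i)>z_j\}|$, and sorting makes these level sets nested without changing their sizes.

After sorting, replace $q_j$ by $q_j^*$ for one $j$ at a time. At each step the product of the other sequences is nonnegative and nonincreasing. By (4) and summation by parts, the sum does not decrease. The overlap is therefore at most
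$$\sum_{i\le N}\prod_jq_j^*(i)=\mu_*\sum_{i\le N}\Pr[\theta_k\ge i]=\mu_*\mathrm E\min\{\theta_k,N\}.$$

(b) Here $M=N$. We have
$$\Pr[K_{j,k+1}-1=m]=\binom mk p_j^{k+1}(1-p_j)^{m-k}=\frac{mp_j}{k}\Pr[K_{j,k}=m],$$
so $K_{j,k+1}-1$ is a size-biased version of $K_{j,k}$. Apply Lemma 2.2 with $\phi(z)=\min\{N,z_1,\dots,z_t\}$. It gives (3) for $k'=k+1$ and $v=\mathrm E\min\{\theta_k,N\}$. □

## 4. General membership distributions

With three or more sets, most distributions are not thinned products, and the overlap no longer factors. We argue instead that a sampler with nearly maximal overlap must favor an almost fixed collection of keys. It then loses overlap whenever one of the sets contains too many of these keys.

Throughout this section $\mu_*>0$ and $\mu(\emptyset)>0$. Constants in $O(\cdot)$ depend only on $\mu$.

Let $p=p_1=\max_jp_j$. Among the sets with $p_j=p$, keep one from each class of almost surely identical sets. Let $H\ni1$ be the indices kept, and let $\theta'_k=\min_{j\in H}K_{j,k}$.

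For distinct $j,h\in H$, the events "in $A_j$ but not $A_h$" and "in $A_h$ but not $A_j$" have the same positive probability. So all four combinations of the two memberships have positive probability. In particular, their correlation satisfies $|\rho|<1$. Also, for every set $T$ of $m\ge1$ keys,
$$\max_z\Pr\big[\,|A_h\cap T|=z\ \big|\ A_j\big]=O(m^{-1/2}). \tag{5}$$
To see (5), note that given $A_j$ the count is a sum of two independent binomials with fixed parameters in $(0,1)$. One of them has at least $m/2$ trials.

LEMMA 4.1. *Both $\mathrm E(\theta_k-k/p)^2$ and $\mathrm E(\theta'_k-k/p)^2$ are $O(k)$, and $\mathrm E\theta'_k\le\mathrm E\theta_k+O(1)$.*

PROOF. Both $|\theta_k-k/p|$ and $|\theta_k'-k/p|$ are at most $\max_j|K_{j,k}-k/p_j|$, which gives the first claim.

Next, $\theta'_k-\theta_k\le\sum_{j:p_j<p}(K_{1,k}-K_{j,k})_+$ almost surely. Each difference $Z=K_{1,k}-K_{j,k}$ has variance $O(k)$ and mean $-d$, where $d=k(1/p_j-1/p)$. Since $Z_+\le(Z+d)^2/(4d)$, we get $\mathrm EZ_+=O(1)$. □

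LEMMA 4.2. *There is a constant $c_0=c_0(\mu)\ge0$ such that, for all $N$ and $k$, every size-$k$ sampler has overlap at most $\mu_*\min\{k/p,\ \mathrm E\theta_k+c_0\}$.*

PROOF. Fix the seed. For $j\in H$, let $F_j(i)$ indicate that $i\in S_j(A_j\cup\{i\})$. This is a function of $A_j\setminus\{i\}$, so it is independent of $x_i$. Put
$$D_j=\{i:F_j(i)=1\},\qquad D=\bigcap_{j\in H}D_j,\qquad v=\mathrm E|D|.$$
The overlap is at most $\mu_*v$. Also $p\,\mathrm E|D_j|=\mathrm E|S_j|\le k$, so $v\le k/p$.

By Lemma 4.1 it remains to show that $v\le\mathrm E\theta'_k+O(1)$. This is immediate when $|H|=1$ or $k$ is bounded. We may therefore assume that $|H|\ge2$, that $k$ is large, and that $v\ge\mathrm E\theta'_k\ge k/p-O(\sqrt k)$. It follows that
$$\mathrm E|D_j\setminus D|=O(\sqrt k)\qquad(j\in H). \tag{6}$$

*Step 1: the sets $D_j$ are close to a fixed set.* Take $h\in H\setminus\{1\}$. Witsenhausen's inequality gives
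$$\mathrm E(F_1(i)-F_h(i))^2\ge\mathrm{VAR}[F_1(i)-F_h(i)]\ge(1-|\rho|)\,\mathrm{VAR}[F_1(i)].$$
Summing over $i$ and using (6), we obtain $\sum_i\mathrm{VAR}[F_1(i)]=O(\sqrt k)$.

Let $T=\{i:\mathrm EF_1(i)\ge1/2\}$ and $L=|T|$. Since $\min\{q,1-q\}\le2q(1-q)$, we have $\mathrm E|T\triangle D_1|=O(\sqrt k)$. Together with (6), this gives
$$L=k/p+O(\sqrt k),\qquad \mathrm E|T\setminus D_j|=O(\sqrt k)\quad(j\in H). \tag{7}$$

*Step 2: the size limit for the fullest set.* Let $n_j=|A_j\cap T|$. Let $\psi_j$ indicate that $j$ is the least index in $H$ maximizing $n_j$, and put $B_j(i)=F_j(i)-1[i\in T]$. Since $\sum_{i\in A_j}B_j(i)=|S_j|-n_j\le k-n_j$,
$$\sum_{j\in H}\sum_i\mathrm E\big[1[i\in A_j]\,B_j(i)\,\psi_j\big]\le k-\mathrm E\max_{j\in H}n_j. \tag{8}$$

We claim that replacing every factor $1[i\in A_j]$ by $p$ changes the left side by $O(1)$. For $i\notin T$ nothing changes, because $B_j(i)\psi_j$ is independent of $x_i$.

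For $i\in T$, let $\mathcal E_{ij}$ be the event that, for some $h\in H\setminus\{j\}$, the counts of $A_j$ and $A_h$ in $T\setminus\{i\}$ differ by at most one. This event is independent of $x_i$. Outside it, $\psi_j$ does not depend on $x_i$. Moreover, $|B_j(i)|=1[i\notin D_j]$. The term for $(j,i)$ thus changes by at most
$$\Pr[i\notin D_j,\ \mathcal E_{ij}]\le\Pr[i\notin D_j]\cdot O(k^{-1/2}).$$
The inequality follows from (5), since $D_j$ is determined by $A_j$. Summing over $i\in T$ and $j\in H$ and using (7) proves the claim.

After the replacement, the left side of (8) is $p\,\mathrm E\sum_j\psi_j(|D_j|-L)$, which is at least $p(v-L)$. Writing $Y(m)=\max_{j\in H}C_j(m)-pm$, we conclude that
$$pv\le k-\mathrm EY(L)+O(1). \tag{9}$$

*Step 3: comparison with bottom-$k$.* Let $d_m=\mathrm E[Y(m+1)-Y(m)\mid x_1,\dots,x_m]$. Then $0\le d_m\le1$, and $d_m=0$ unless the maximum defining $Y(m)$ is tied. The increments of $Y$ are bounded and the stopping time $\theta'_k$ has finite mean, so
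$$\mathrm EY(\theta'_k)=\sum_{m\ge0}\mathrm E\big[d_m1[\theta'_k>m]\big],\qquad \mathrm EY(L)=\sum_{m<L}\mathrm Ed_m.$$
Using (5),
$$\begin{aligned}\mathrm EY(\theta'_k)-\mathrm EY(L)&\le\sum_{m\ge L}\ \sum_{j\ne h\in H}\Pr[C_j(m)<k,\ C_h(m)=C_j(m)]\\&\le O(L^{-1/2})\sum_{j\in H}\mathrm E(K_{j,k}-L)_+ .\end{aligned}$$
By (7), each expectation in the last sum is $O(\sqrt k)$, so the difference is $O(1)$. Finally $Y(\theta'_k)=k-p\theta'_k$, and (9) yields $v\le\mathrm E\theta'_k+O(1)$. □

THEOREM 4.3. *Let $\mu_*>0$ and $\mu(\emptyset)>0$. There is an integer $c(\mu)$ with the following property. For all $N$, $k$, and weights with $\max_iw(i)\le p\,w(I)/(2k)$, the expected $\Sigma V$ of every size-$k$ scheme is at least that of the SCS estimator with $k+c(\mu)$ keys.*

PROOF. The hypothesis says that $M\ge2k/p$. We verify (3) for $v=\min\{k/p,\mathrm E\theta_k+c_0\}$.

Let $c$ be an integer with $c_0+1\le c\le k/2$, and put $X=\theta_{k+c}-1$ and $d=c-c_0-1$. Since $\theta_{k+c}\ge\theta_k+c$, we have $X\ge k$ and $\mathrm EX\ge v+d$. By Lemma 4.1, $\mathrm{VAR}[X]=O(k)$. Hence
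$$\mathrm E\frac1X=\frac1{\mathrm EX}+\mathrm E\frac{(X-\mathrm EX)^2}{X(\mathrm EX)^2}\le\frac1{v+d}+O(k^{-2}).$$
Chebyshev's inequality gives $\Pr[X>M]\le\Pr[K_{1,k+c}>2k/p]=O(1/k)$. Thus, for a constant $c_1$ that does not depend on $c$,
$$\mathrm E\frac1{\min\{X,M\}}\le\mathrm E\frac1X+\frac{\Pr[X>M]}M\le\frac1{v+d}+\frac{c_1}{k^2}.$$
Since $v\le k/p$ and $d\le k$, we have $1/v-1/(v+d)\ge dp^2/(2k^2)$. Fix $c$ so that $dp^2\ge2c_1$. Then (3) holds with $k'=k+c$ for every $k\ge2c$.

For $k<2c$, take $k'\ge k+2c/p$. Then $\min\{\theta_{k'}-1,M\}\ge k/p\ge v$ always, and (3) holds again. The left side of (3) is nonincreasing in $k'$, so $c(\mu)=\lceil2c/p\rceil$ serves for all $k$. □

## 5. Worst-case bounds for weighted sets

We now drop the assumptions on patterns and key weights. Fix a monotone predicate and bounds $W_1,\dots,W_t>0$. A dataset is *admissible* if $w(A_j)\le W_j$ for all $j$.

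Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one, and let $\Gamma_{1,k},\dots,\Gamma_{t,k}$ be independent copies. With $y$ ranging over the minterms, define
$$\overline\sigma_k=\max_y\ \mathrm E\Big[\max_{j\in y}\frac{W_j}{\Gamma_{j,k}}\Big],\qquad \sigma_k=\max_y\ \Big(\mathrm E\Big[\min_{j\in y}\frac{\Gamma_{j,k}}{W_j}\Big]\Big)^{-1}.$$

We first compare the threshold of a weighted set with its limit for infinitesimal keys.

LEMMA 5.1. *If $w(A)\le W$, $k\ge2$, and $z\ge0$, then*
$$\mathrm E(1/r_k(A)-z)_+\le\mathrm E(W/\Gamma_k-z)_+ .$$

PROOF. By monotone convergence we may assume $z>0$. Put $s=1/z$. Let $n(u)$ count the keys of $A$ with rank below $u$, and let $h(u)$ count those with $w(i)u\ge1$. Define $P(u)=\Pr[n(u)\ge k]$ and $g(u)=\mathrm E(n(u)-k+1)_+$. Then
$$\mathrm E(1/r_k(A)-z)_+=\int_0^sP(u)u^{-2}\,du .$$

The function $g$ is continuous and piecewise polynomial, and $g(u)=O(u^k)$ near zero. Away from its breakpoints, differentiating in each inclusion probability gives
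$$ug'(u)=\sum_{i\in A:\,w(i)u<1}\Pr[r(i)<u,\ n(u)\ge k]=g(u)+(k-1-h(u))P(u).$$
Thus $(g/u)'=(k-1-h)P/u^2$.

Let $\beta=\sum_{i\in A}(w(i)s-1)_+$, so that $\int_0^sh(u)u^{-2}du=\beta/s$. Since $P$ is nondecreasing, integration gives
$$(k-1)\int_0^s\frac{P(u)}{u^2}\,du\le\frac{g(s)+\beta P(s)}s\le\frac{\mathrm E(n(s)+\beta-k+1)_+}s. \tag{10}$$

The variable $n(s)+\beta$ is a sum of independent terms with means $w(i)s$, each Bernoulli or constant. Replacing one term by a Poisson variable of the same mean cannot decrease the expectation of a convex function. For a constant this is Jensen's inequality. For a Bernoulli term it holds because, on the nonnegative integers, a convex function lies above the line through its values at 0 and 1. So the right side of (10) is at most $\mathrm E(\mathrm{Poisson}(Ws)-k+1)_+/s$.

Now let $n(u)$ be a Poisson process of rate $W$, whose $k$th point is $\Gamma_k/W$. The same differential identity holds with $h=0$. Therefore
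$$\mathrm E(\mathrm{Poisson}(Ws)-k+1)_+/s=(k-1)\,\mathrm E(W/\Gamma_k-z)_+ .\qquad\square$$

THEOREM 5.2. *For every monotone predicate and all bounds $W_j$:*

*(a) For $k\ge2$, the combination estimator on size-$k$ priority sketches has $\mathrm{VAR}[a(i)]\le\overline\sigma_k\,w(i)$ for every admissible dataset and every $i\in J$.*

*(b) Let a size-$k$ scheme be given for each uniformly weighted key space. For every $\epsilon>0$, some admissible, uniformly weighted dataset has $J\neq\emptyset$ and $\Sigma V\ge(\sigma_k-\epsilon)\,w(J)$.*

*(c) $\overline\sigma_{k+1}\le\sigma_k\le\overline\sigma_k$.*

*Hence the worst-case value of $\Sigma V/w(J)$ for priority sketches with $k+1$ keys is at most that of every size-$k$ scheme.*

PROOF. (a) Choose a minterm $y\subseteq x_i$ and let $Z_j=1/r_k(A_j\setminus\{i\})$. By (1), $\mathrm{VAR}[a(i)]\le w(i)\,\mathrm E\max_{j\in y}Z_j$.

The events $Z_j\le z$ are increasing in the ranks, so Harris's inequality gives $\Pr[\max_jZ_j\le z]\ge\prod_j\Pr[Z_j\le z]$. Making the $Z_j$ independent therefore cannot decrease the expected maximum. Since $\max\{Z,z\}=z+(Z-z)_+$, Lemma 5.1 lets us then replace each $Z_j$ in turn by $W_j/\Gamma_{j,k}$.

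(b) Let $y$ attain $\sigma_k$, and leave $A_j$ empty for $j\notin y$. By the minimality of $y$, the predicate becomes the intersection of the remaining sets. For small $\eta>0$, draw these sets independently with $p_j=\eta W_j$ from $N$ keys of weight $w=1/((1+\eta)\eta N)$.

Let $\mathcal G$ be the event that the dataset is admissible. As $N\to\infty$ we have $\Pr[\mathcal G]\to1$, and hence
$$\omega:=\mathrm E[w(J)1_{\mathcal G}]=(1-o(1))\mu_*Nw .$$
By Lemma 3.1 and Theorem 3.2(a), $\mathrm{OV}\le\mu_*\mathrm E\theta_k$. By Lemma 2.1, $\mathrm E[\Sigma V1_{\mathcal G}]\ge\omega(\omega/\mathrm{OV}-w)$. So some admissible dataset with $J\ne\emptyset$ satisfies
$$\frac{\Sigma V}{w(J)}\ge\frac1{(1+\eta)\,\eta\,\mathrm E\theta_k}-o(1).$$
As $\eta\to0$, the independent variables $\eta K_{j,k}$ converge in distribution to $\Gamma_{j,k}/W_j$ and have bounded second moments. Hence $\eta\,\mathrm E\theta_k\to1/\sigma_k$. Choose $\eta$ small and then $N$ large.

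(c) The size-biased version of $\Gamma_k$ is $\Gamma_{k+1}$. For each minterm, the first inequality is Lemma 2.2 and the second is Jensen's inequality. □

## 6. Poisson sampling

A coordinated Poisson sample of $A$ with expected size $k$ keeps the keys with $r(i)<\tau_A$. The threshold solves $\sum_{i\in A}\min\{1,w(i)\tau_A\}=k$, and is infinite if $|A|\le k$. The Poisson versions of the estimators in [3] use the least $\tau_{A_j}$ for the SCS. For the LCS they use the largest $\tau_{A_j}$ among the sets that contain the key.

**The SCS.** Consider the intersection of $t$ sets, each of weight at most $W$. Since $\tau_A\ge k/w(A)$, the Poisson estimator guarantees
$$\Sigma V\le (W/k)\,w(J) \tag{11}$$
for every $t$. Let $m(k,t)=\mathrm E\min_{j\le t}\Gamma_{j,k}$. Let $\kappa(k,t)$ be the least $k'$ with $m(k',t)\ge k$.

THEOREM 6.1. *The SCS estimator with $\kappa(k,t)+1$ keys satisfies (11) on every admissible dataset. Every scheme with fewer than $\kappa(k,t)$ keys violates (11), and so is worse than Poisson sampling, on some admissible dataset with uniform weights. Moreover:*

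*(a) $m(k,2)=k-k\binom{2k}k4^{-k}$, and $\kappa(k,2)>k+1$ for all $k\ge3$.*

*(b) For fixed $t\ge2$, $\kappa(k,t)=k+(g_t+o(1))\sqrt k$ as $k\to\infty$.*

*(c) For fixed $k$, $\sigma_k=\Theta(Wt^{1/k})$ as $t\to\infty$.*

PROOF. Here $\sigma_{k'}=W/m(k',t)$, so the first two assertions follow from Theorem 5.2.

(a) The sum $\Gamma_{1,k}+\Gamma_{2,k}$ has mean $2k$. It is independent of $B=\Gamma_{1,k}/(\Gamma_{1,k}+\Gamma_{2,k})$, which has density $\frac k2\binom{2k}k(b(1-b))^{k-1}$. Integration gives $\mathrm E|2B-1|=\binom{2k}k4^{-k}$, and $m(k,2)=k-k\,\mathrm E|2B-1|$.

The deficit $k-m(k,2)$ equals $35/32$ at $k=4$, and it is multiplied by $(2k+1)/(2k)$ when $k$ increases by one. So $m(k+1,2)<k$ for $k\ge3$.

(b) The variables $(\Gamma_{j,k}-k)/\sqrt k$ converge to independent standard normals and have second moment one. Hence $m(k,t)=k-(g_t+o(1))\sqrt k$, and inverting gives the claim.

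(c) For $s\le1$, $\Pr[\Gamma_k\le s]$ lies between $s^k/(e\,k!)$ and $s^k/k!$. So the interval $[0,1]$ contributes $\Theta(t^{-1/k})$ to $m(k,t)=\int_0^\infty\Pr[\Gamma_k>s]^t\,ds$. The rest contributes at most $k\Pr[\Gamma_k>1]^{t-1}$. □

For example, $\kappa(100,2)=106$. On two sets, no scheme with 105 keys per set matches the guarantee of Poisson samples of expected size 100, and the SCS with 107 keys does.

**The LCS.** For the union, the conjecture fails because of heavy keys.

LEMMA 6.2. *For all $k,t\ge2$ there are $t$ weighted sets whose union has $\Sigma V=0$ under the Poisson LCS estimator of expected size $k$, and $\Sigma V>0$ under the LCS estimator on priority sketches of any size up to $tk-2$.*

PROOF. Let $A_2,\dots,A_t$ be disjoint sets of $k$ keys of weight one, and put $n=(t-1)k$. Let $A_1$ consist of these $n$ keys and $k-1$ further keys of weight $n$.

The Poisson samples contain $A_2,\dots,A_t$ in full. Also $\tau_{A_1}=1/n$, so each heavy key is sampled with probability one. Every adjusted weight is therefore exact.

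With positive probability, a given heavy key has the largest rank among the $tk-1$ keys of $A_1$. It is then in no priority sketch of size at most $tk-2$, and its adjusted weight is zero. □

The range of sizes in Lemma 6.2 includes $k+1$ unless $k=t=2$.

## 7. Summaries that are not samples

The lower bounds also apply to encoded summaries, provided the adjusted weights are nonnegative, as they are in [3]. A *$b$-bit summary* over a uniformly weighted key space $[U]$ maps each pair $(A_j,R)$ to a string of $b$ bits. From the strings and $R$, the estimator computes $a(i)\ge0$ for every key. On every dataset, we require $\mathrm E_R[a(i)]=w(i)$ for $i\in J$ and $\mathrm E_R[a(i)]=0$ for $i\notin J$.

LEMMA 7.1. *Fix $k$ and $t$, and let $U\to\infty$ with $2^b/U^{k+1}\to0$. Map datasets on a fixed key space $[N]$ into $[U]$ by a uniformly random injection. Then the uniform-weight variance lower bounds of Theorems 3.2(b), 4.3 and 5.2(b) hold for $b$-bit summaries, up to an additive $o(1)$.*

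PROOF. All three bounds were proved for intersections. Let $S_j$ be the intersection of all sets that produce the same $j$th string as $A_j$ under $R$. Then $S_j\subseteq A_j$.

There are finitely many datasets. By nonnegativity, for almost every seed we have $a(i)=0$ on every dataset with $i\notin J$. If $i\notin S_j$, we can replace $A_j$ by a set that omits $i$ without changing any string. Hence $a(i)=0$ outside $\bigcap_jS_j$. Lemma 2.1, which does not use the size limit, therefore applies.

Given $R$, each $S_j$ has at most $2^b$ possible values. A value with more than $k$ keys lies in the image of the injection with probability at most $(N/U)^{k+1}$. Treat the injection as part of the seed, and replace $S_j$ by $\emptyset$ whenever $|S_j|>k$. This gives a size-$k$ sampler on $[N]$ and reduces the overlap by at most
$$Nt\,2^b(N/U)^{k+1}=o(1).$$
So the overlap bounds hold up to $o(1)$, and the variance bounds follow as before. □

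Thus, over a large enough key space, $(k+0.99)\log_2U$ arbitrary bits per set obey the same lower bounds as $k$ sampled keys.

## 8. Related work

**A single set.** Duffield, Lund and Thorup [8] developed the priority estimator, and Szegedy [13] proved it near-optimal. We use his theorem in (2). Daliri et al. [6] gave a short proof of the worst-case bound $W^2/(k-1)$. Their inequality $\mathrm E[1/r_k(A)]\le W/(k-1)$ is the case $z=0$ of Lemma 5.1. For one set, the matching lower bound needs only the expected sample size. Theorem 6.1 shows that such a bound cannot be tight for intersections.

**Multiple-set estimators.** The SCS and LCS are due to Cohen and Kaplan [3], and Cohen, Kaplan and Sen [5] extended the approach to several weight assignments. The theta-sketch framework [7] applies the SCS rule to a wider class of thresholds. Later work [2, 4] optimizes the estimator for a given coordinated sampler. Our lower bounds range over the sampler as well.

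**Correlated sampling.** The closest lower bound is that of Bavarian et al. [1], who proved that MinHash maximizes the probability that two parties pick the same key from independent random sets. This is essentially Theorem 3.2(a) for $k=1$ and $t=2$. Our proof of that part extends their best-response argument, and the conditioning on active keys is theirs. They leave negatively correlated sets open. They also describe an example of Rivest in which MinHash is beaten on two sets that cover the key space. Lemma 4.2 bounds the possible gain in overlap, uniformly in $k$, for correlations of either sign when $\mu(\emptyset)>0$ and $N$ is large. Its Step 2 is a leave-one-out computation of the kind familiar from the Mecke formula and Stein's method.

**Overlap in survey sampling.** When the sampler knows all the sets at once, overlap can be optimized by controlled selection [10] or by sharing ranks between different keys [12]. Those methods do not apply when each set is summarized separately.

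**Space lower bounds.** Pagh, Stöckel and Woodruff [11] bound the number of bits needed to estimate the size of an intersection. Their bounds allow arbitrary estimators and are asymptotic up to constant factors. Ours restrict the estimator and resolve additive differences of one key.

## 9. Conclusion

We bounded the room for improving the combination estimators among fixed-size schemes. In the worst case, for any monotone predicate, no scheme saves more than one key per set. For intersections under the membership distributions of Sections 3 and 4, the saving is at most one key and a constant number of keys, respectively. The gap of order $\sqrt k$ between the SCS and Poisson sampling is therefore a cost of fixed sample size itself.

We do not know whether $c(\mu)$ in Theorem 4.3 can be replaced by an absolute constant. Our bounds also leave open non-monotone predicates, and biased or signed estimators that credit keys whose membership the sketches do not establish.

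## References

[1] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. The optimality of correlated sampling. arXiv:1612.01041, 2016.

[2] E. Cohen. Estimation for monotone sampling: competitiveness and customization. In *PODC*, 2014.

[3] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.

[4] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013.

[5] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. arXiv:0906.4560, 2009.

[6] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

[7] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455, 2015.

[8] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

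[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[10] A. Matei and C. Skinner. Optimal sample coordination using controlled selection. *J. Statist. Plann. Inference*, 139:3112–3121, 2009.

[11] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[12] H. Sun and G. Li. Sharing random ranks for label-efficient evaluation of neural networks. arXiv:2612.20624, 2026.

[13] M. Szegedy. The DLT priority sampling is essentially optimal. In *STOC*, pages 150–158, 2006.

[14] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28(1):100–113, 1975.
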